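# Ignition of scale-free neuronal networks below the critical noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how weak the noise can be if it is to activate a finite fraction of a scale-free neuronal network within a given time. We use the stochastic cortical model of Holstein, Goltsev and Mendes on a fixed static-model network. The degree exponent is $2<\gamma<3$, the threshold is $\Omega\ge2$, and the connectivity parameter is the same for all pairs of populations. At noise level $N^{-s}$ with $s>1/(\gamma-1)$, we prove that a silent network ignites by time $N^\chi$ with probability $N^{-\max(\tau-\chi,0)+o(1)}$. The exponent $\tau$ is an explicit piecewise linear function of $s$ and does not depend on the strength of inhibition. Without inhibition, the ignition time itself is $N^{\tau+o(1)}$. In the same noise range, we find how many hubs must be removed to turn the polynomial ignition probability into a stretched-exponentially small one.

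## I. Introduction

Hubs make a network of threshold units sensitive to sparse random activity. In bootstrap percolation on scale-free networks with $2<\gamma<3$, a vanishing fraction of seeds can activate a finite fraction of all vertices [1,2]. Holstein, Goltsev and Mendes [3] found the same effect in a cortical model [4] with persistent noise, deactivation and inhibition. Their simulations gave a critical noise level $F_c\propto N^{-\sigma}$, with $\sigma\approx0.82$ at $\gamma=2.2$ and $\sigma\approx0.7$ at $\gamma=2.8$. However, noise acts at every time step, so a network below this level can still ignite through a rare coincidence. How far $F_c$ can be lowered therefore depends on how long one waits.

The closest rigorous results concern a single round of seeding. Amini and Fountoulakis [2] proved that the critical seed density on undirected power-law graphs with the natural degree cutoff is $N^{-1/(\gamma-1)}$. Fountoulakis, Kang, Koch and Makai [5] treated general weights. Below the critical density, these theorems say that an outbreak has probability $o(1)$, without determining its order. Directed graphs were studied in [6], and inhibition on Erdős–Rényi graphs in [7]. Subcritical large deviations are known for Erdős–Rényi graphs [8]. Ising nucleation on scale-free networks has been investigated by simulation [9].

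Here we compute the exponent of the ignition probability for every $s>1/(\gamma-1)$. We prove a lower bound on the cost of all routes to ignition and construct nuclei that attain it. The result holds for a typical fixed network and for any strength of inhibition. It also gives the subcritical outbreak exponent of bootstrap percolation on these directed networks. We then locate the size of a targeted attack at which the polynomial law breaks down.

Several tools come from earlier work. These are growth through layers of decreasing weight [2], optimization of subgraph counts over vertex weights [10], and the use of vertices of weight $N^{(\gamma-2)/(\gamma-1)}$ as connectors between the largest hubs [11].

## II. Model

### A. Network structure

There are $N_e=g_eN$ excitatory and $N_i=g_iN$ inhibitory neurons, with fixed $g_e,g_i>0$. We use the static model [3,12] with $K_{ab}=K$, as in the dynamical simulations of [3]. Neuron number $j$ of population $a$ has weight
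$$
W_{a,j}=\sqrt K\,N_a\,\frac{j^{-\lambda}}{\sum_{l\le N_a}l^{-\lambda}},\qquad \lambda=\frac1{\gamma-1}\in\left(\tfrac12,1\right).
$$
Directed links $u\to v$, $u\neq v$, are present independently with probabilities $1-\exp(-W_uW_v/N)$. If $u\to v$, we call $u$ an *input* of $v$. The network $G$ is drawn once and then kept fixed.

### B. Stochastic dynamics

Fix an integer $\Omega\ge2$, an inhibition strength $J\ge0$, and numbers $q_e,q_i\in(0,1)$. At each step, every neuron of population $a$ independently receives at most one of two marks.

* A *noise mark*, of probability $q_aF/(1-F)$, makes it active.
* An *update mark*, of probability $q_a$, makes it active if $n_e-Jn_i\ge\Omega$ and inactive otherwise. Here $n_e$ and $n_i$ count its active excitatory and inhibitory inputs.

An unmarked neuron keeps its state. These are the transition probabilities of Appendix A of [3], with $q_a=\mu_a\Delta t$.

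Step $t$ leads from the active set $X_{t-1}$ to $X_t$. Unless stated otherwise, $X_0=\varnothing$. The *ignition time* $T$ is the first time at which at least $\rho N$ excitatory neurons are active. Here $\rho>0$ is any sufficiently small constant, and the required smallness depends only on $\gamma,K,\Omega,g_a,q_a$.

We write $\mathbb P_G$ for probability given $G$. All parameters are fixed as $N\to\infty$, except $F=N^{-s}$. "Whp" means with probability tending to one.

## III. Ignition by weak noise

### A. The ignition exponent

Put
$$
\beta=\gamma-1,\quad \theta=\gamma-2,\quad \delta=\theta(1-\lambda),\quad \kappa=1-\lambda-\delta,\quad \varepsilon=s-\lambda .
$$
For $s>\lambda$, define $\tau(s)=\min_{0\le j\le\Omega-1}\tau_j$, where
$$
\begin{aligned}
\tau_0&=\Big[\tbinom{\Omega+1}{2}-1\Big]\varepsilon+\min\{(\varepsilon-\kappa)_+,\ \theta\delta\},\\
\tau_j&=j(\varepsilon+\delta)+\tbinom{\Omega-j+1}{2}\varepsilon\qquad(1\le j\le\Omega-1).
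\end{aligned}\tag{1}
$$

**Theorem 1.** *Let $2<\gamma<3$, $\Omega\ge2$ and $J\ge0$.*

*(a) If $0<s<\lambda$, then $T=O(\log\log N)$ whp.*

*(b) If $s>\lambda$, then for every $\chi>0$,*
$$
\frac{\log\mathbb P_G(T\le N^\chi)}{\log N}\longrightarrow-\big(\tau(s)-\chi\big)_+\qquad\text{in probability.}
$$

*(c) If $s>\lambda$ and $J=0$, then $\log T/\log N\to\tau(s)$ in probability.*

Part (a) extends the supercritical result of [2] to the cortical dynamics. The main result is (b).

**Corollary.** *Seed each excitatory neuron independently with probability $N^{-s}$, where $s>\lambda$. Run bootstrap percolation with threshold $\Omega$ on the excitatory subnetwork. Given $G$, at least $\rho N$ neurons are reached with probability $N^{-\tau(s)+o(1)}$, where $o(1)\to0$ in probability.*

The proofs are in Appendices A–D.

### B. Critical noise level and observation time

The function $\tau$ is continuous and strictly increasing, with $\tau(\lambda+)=0$. Let $\sigma(\chi)$ be its inverse. Within time $N^\chi$, ignition is polynomially unlikely for $s>\sigma(\chi)$ and has probability $N^{-o(1)}$ for $\lambda<s\le\sigma(\chi)$. For small $\chi$,
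$$
\sigma(\chi)=\frac1{\gamma-1}+\frac{2\chi}{(\Omega-1)(\Omega+2)} .
$$

In particular, the exponent $1/(\gamma-1)$ cannot be improved by any observation time $N^{o(1)}$. At $\gamma=2.2$ it equals $0.833$, close to the value measured in [3]. At $\gamma=2.8$ it equals $0.556$. For $\gamma=2.8$ and the threshold $\Omega=12$ used there, Eq. (1) gives $\tau(0.7)\approx5.37$. Thus the measured value $0.7$ could persist as $N\to\infty$ only for observation times of about $N^{5.37}$ or more.

### C. Structure of the nucleus

Equation (1) can be read as follows. The $\Omega-1$ largest excitatory hubs switch on one after another. Hub number $k$ receives $k-1$ inputs from its predecessors, so it needs $\Omega-k+1$ seeds activated by noise. A seed serving one hub costs a factor $N^{-\varepsilon}$. A seed of weight $N^{1-\lambda}$ can serve all the hubs and costs $N^{-\varepsilon-\delta}$.

The exponent $\tau_j$ corresponds to $j$ such shared seeds. If there are none, one further input is needed to pass activity from the hubs to the rest of the network. Its cost is the last term of $\tau_0$.

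The optimal nucleus changes as the noise decreases. If $(\Omega-1)(3-\gamma)\ge1$, then $\tau$ has exactly $\Omega-2$ kinks, at $\varepsilon=\delta/k$ for $k=1,\dots,\Omega-2$. Across them, the number of seeds falls from $\binom{\Omega+1}2-1$ to $\Omega$.

## IV. Targeted attacks

Remove the $\lfloor N^h\rfloor$ heaviest neurons of each population, where $0<h<1$, and put
$$
h_c=\frac{\Omega(3-\gamma)}{2\Omega-\gamma+1}.
$$

**Theorem 2.** *Let $2<\gamma<3$, $\Omega\ge2$, $J\ge0$ and $s>\lambda$. For each $h\ne h_c$ there is $c>0$ such that the following holds whp over $G$.*

*(a) If $h>h_c$, then $\mathbb P_G(T\le e^{N^c})\le e^{-N^c}$.*

*(b) If $h<h_c$, then $\mathbb P_G(T\le\log N)\ge cN^{-\Omega s}$.*

For example, $h_c=10/37$ when $\gamma=2.5$ and $\Omega=10$. At $h_c$, the heaviest surviving neurons reach the link density at which $\Omega$ seeds can activate a homogeneous random graph [13]. The corresponding degree cutoff separates two regimes of the seed bounds in [2]. Theorem 2 shows that it also governs stability under persistent noise. The proof is in Appendix E.

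## V. Conclusion

Below the critical noise level, an intact static-model network can ignite through a nucleus of bounded size. The cost of the best nucleus is Eq. (1), and no other route has a smaller exponent. Inhibition does not change this exponent, whereas removing $N^h$ hubs with $h>h_c$ makes the ignition probability stretched-exponentially small.

The results concern the first passage to macroscopic activity and say nothing about its persistence. For $J>0$ and $\chi>\tau$, we prove that $\mathbb P_G(T\le N^\chi)=N^{-o(1)}$, but not that this probability tends to one.

## Appendix A: Weights and exploration

The constants $c,C>0$ depend only on $\gamma,K,\Omega,g_a,q_a$. Constants $c'>0$ may also depend on the exponents in use. All may change from line to line.

Let $E$ be the excitatory population. For a set $A$, let $m(A)=N^{-1}\sum_{v\in A}W_v$ be its *mass*, and let $\Gamma(A)$ be the set of neurons with an input in $A$. Since $W_{a,j}=c_{a,N}(N/j)^\lambda$ with $c_{a,N}$ tending to a positive limit,
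$$
\begin{gathered}
\sum_vW_v\le CN,\qquad \sum_vW_v^\beta\le CN\log N,\\
\sum_{W_v\ge w}W_v\le CNw^{-\theta},\qquad \sum_{W_v\le w}W_v^k\le CNw^{k-\beta}\quad(2\le k\le\Omega+1).
\end{gathered}\tag{A1}
$$
Hence $\sum_vW_v^2\le CN^{2\lambda}$ and, for all $z>0$,
$$
\frac1N\sum_vW_v\min(1,W_vz)\le Cz^\theta.\tag{A2}
$$
We also use the identities $1-\lambda=\theta\lambda$ and $\varepsilon-\kappa=s-1+\delta$.

Outgoing links can be revealed one neuron at a time, in any adaptive order. Unrevealed links retain their original law. We use the following version of a standard epidemic construction (cf. [13]).

Give each neuron $v$ an independent Poisson process of rate $W_v$ on $[0,\infty)$, its *clock*. When $u$ is revealed, allot it the next interval of length $W_u/N$. Draw $u\to v$, for $v\ne u$, if the clock of $v$ has a point in that interval. If the revealed set has mass at most $y$, a neuron with $k$ inputs from it has at least $k$ points in $[0,y]$. These clock events are independent and have probabilities at most $\min\{1,(W_vy)^k\}$.

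## Appendix B: Lower bound on the ignition time

For a set $S\subset E$ of *seeds*, let $U(S)$ be the smallest subset of $E$ containing every excitatory neuron with at least $\Omega$ inputs in $S\cup U(S)$. It may intersect $S$.

**Lemma 1.** *Let $s>\lambda$. Let $S$ be independent of $G$ and contain excitatory neurons independently, each with probability at most $p=N^{-s+o(1)}$. Then $\mathbb P(|U(S)|\ge\Omega)\le N^{-\tau+o(1)}$.*

*Proof.* Build $U(S)$ one neuron at a time, and let $v_1,\dots,v_\Omega$ be its first members. Then $v_k$ has a set $S_k\subset S\setminus\{v_1,\dots,v_{k-1}\}$ of $\Omega-k+1$ inputs. Consider the incidence pattern of $S_1,\dots,S_{\Omega-1}$. There are finitely many patterns. Call a seed *private* if it lies in exactly one of these sets, and *shared* if it lies in several.

We bound the expected number of copies of a pattern with $d$ seeds, of which $j$ are shared. The required links are distinct ordered pairs, so they are independent even if a seed coincides with a later $v_k$.

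Put $a_v=W_v/\max_uW_u\le1$. Summing over the position of a private seed with target $v$ gives at most $CpN^\lambda a_v$. For a shared seed, let $v$ be its lightest target and $v'$ its second lightest. By (A2), the sum over its position is at most
$$
p\sum_u\frac{W_uW_v}N\min\Big(1,\frac{W_uW_{v'}}N\Big)\le CpN^{\lambda-\delta}a_va_{v'}^\theta .
$$

Order the values $a_{v_k}$, $k<\Omega$, as $a_1\le\dots\le a_{\Omega-1}$. The product of the seed factors is at most $N^{-d\varepsilon-j\delta+o(1)}\prod_ia_i^{e_i}$, where the $e_i$ collect the powers above. A seed contributes $1$ to $e_1+\dots+e_l$ if it has exactly one target among the $l$ lightest. It contributes $\beta$ if it has at least two. We claim that
$$
e_1+\dots+e_l\ge\beta l\qquad(1\le l\le\Omega-1).
$$
For $l=1$ this holds because $|S_k|\ge2>\beta$. For $l\ge2$, the sizes $|S_k|$ are distinct and at least $2$, so two of the $l$ targets have at least $l$ seeds each. If these two have $b$ seeds in common, the sum is at least $\beta b+2(l-b)_+\ge\beta l$.

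With $a_\Omega=1$, the claim gives
$$
\prod_ia_i^{e_i}=\prod_l(a_l/a_{l+1})^{e_1+\dots+e_l}\le\prod_ia_i^\beta .
$$
Since $\sum_va_v^\beta\le C\log N$, the expected number of copies is at most
$$
N^{-d\varepsilon-j\delta+o(1)}.\tag{B1}
$$

If $1\le j\le\Omega-1$, there are at least $\sum_{k=2}^\Omega(k-j)_+=\binom{\Omega-j+1}2$ private seeds, so $d\varepsilon+j\delta\ge\tau_j$. If $j\ge\Omega$, then $d\varepsilon+j\delta\ge\Omega(\varepsilon+\delta)\ge\tau_{\Omega-1}$.

If $j=0$, then $d=\binom{\Omega+1}2-1$, and we also use $v=v_\Omega$. It has an input $u\in S_\Omega$ and another input $u'\in S\cup\{v_1,\dots,v_{\Omega-1}\}$. Condition on the presence of a given copy. Links into $v$ are independent of this event.

The expected number of choices of $u'$ is at most $C\min(1,W_vN^{\lambda-1})$. Indeed, members of the copy have weight at most $CN^\lambda$. New seeds contribute $CpW_v$, which obeys the same bound because $s>\lambda>1-\lambda$. By (A2), the expected number of extensions using a given seed $u$ is therefore at most $CW_uN^{-\delta}$. There are two cases.

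* An extension with $u$ outside the copy has conditional probability at most $\min(1,CpN^{1-\delta})=N^{-(\varepsilon-\kappa)_++o(1)}$.
* An extension with a given seed $u$ of the copy has conditional probability at most $\min(1,CW_uN^{-\delta})\le CW_u^\theta N^{-\theta\delta}$. The factor $W_u^\theta$ replaces $\sum_uW_u$ by $\sum_uW_u^\beta$ in the count of copies, which costs only a logarithm.

Together with (B1), these give $N^{-\tau_0+o(1)}$. ∎

Let $X^0_t$ be the set of neurons whose last mark up to time $t$ is a noise mark. Then $X^0_t\subset X_t$. The set $X_t^0$ is independent of $G$ and contains neurons independently, each with probability at most $F$. Call $t$ a *renewal time* if $X_t\cap E=X^0_t\cap E$.

Take an integer $n$ with $\log^2N\le n\le N^{c'}$, where $c'$ is small, and put $\ell=n^6$. For a window $[t,t+\ell]$, let $S$ be the set of excitatory neurons that lie in $X^0$ at some time in the window, and let $U=U(S)$. Each neuron belongs to $S$ with probability at most $C\ell F$. Call the window *calm* if:

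1. $|U|<n$, and every nonempty subset of $U$ has a member with fewer than $\Omega$ inputs in that subset;
2. every neuron is updated in every $n$ consecutive steps of the window;
3. every neuron has at most $n$ inputs in $S$ and receives at most $n$ noise marks in the window;
4. $|S|\le\sqrt N$.

For $s>\lambda$, conditions 2–4 fail with probability at most $N^2e^{-cn}$. For conditions 3 and 4, use the fact that a sum of independent indicators with mean $\mu$ is at least $k$ with probability at most $(e\mu/k)^k$. The relevant means are $O(\ell FN^\lambda)=o(1)$ and $O(\ell FN)=o(\sqrt N)$.

**Lemma 2.** *If a calm window starts at a renewal time, it contains a later renewal time. At most $2\sqrt N$ excitatory neurons are active at any time in it.*

*Proof.* Inhibition only lowers the input. By induction, $X\cap E\subset S\cup U$ throughout the window, and neurons of $E\setminus U$ never reach the threshold. They therefore agree with $X^0$. This gives the bound on the activity.

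By conditions 1 and 3, fewer than $n^3$ noise marks fall on $U$ and its excitatory inputs. So there are $n^2$ consecutive steps free of such marks. After the first $n$ of these steps, all excitatory inputs of $U$ outside $U$ are inactive.

Some member of $U$ has fewer than $\Omega$ inputs in $U$. Within $n$ further steps it is inactive, and it stays so for the rest of these $n^2$ steps. Repeat this with the remaining members. All of $U$ becomes inactive in $X$, and hence in $X^0$. This is a renewal time. ∎

Take $n=\lceil\log^2N\rceil$. Condition 1 holds whenever $|U|<\Omega$. Time $0$ is a renewal time, so Lemmas 1 and 2 give
$$
\mathbb P(T\le N^\chi)\le\mathbb P(\text{some window starting by time }N^\chi\text{ is not calm})\le N^{\chi-\tau+o(1)}.\tag{B2}
$$
Markov's inequality now proves the upper bound on $\mathbb P_G$ in Theorem 1(b).

## Appendix C: Growth in the presence of inhibition

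This appendix also applies after an attack. Let the largest weights be of order $N^\zeta$, so that $\zeta=\lambda$ or $\zeta=\lambda(1-h)$.

Let $A_t=\bigcup_{t'\le t}X_{t'}$, and let $B_t=A_t\setminus A_{t-1}$ be the set of neurons active for the first time. Let $\mathcal F_t$ record $X_0$, the marks up to step $t$, and the links leaving $A_{t-1}$. It determines $X_t$ and leaves the links out of $B_t$ unrevealed. Put
$$
D_t=A_t\cup\Gamma(X_t\setminus B_t)\ \subset\ D_t^+=A_t\cup\Gamma(A_{t-1}).
$$
Let $x(B)$ be the mass of $B\cap E$ after its $\Omega-1$ heaviest members are deleted. This quantity increases with $B$.

The next lemma shows that the excitatory share of each new generation is bounded below, whatever the value of $J$.

**Lemma 3.** *There are constants $z_*,c_0,b_0>0$ with the following property. Fix $\xi<\zeta$. Suppose that $\mathcal F_t$-measurable numbers $N^{-\xi}\le z\le z_*$ and $N^{-o(1)}\le b\le1$ satisfy*
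$$
m(B_t)\le z,\qquad x(B_t)\ge bz,\qquad m(D_t)+F\le c_0b^{\Omega\beta/\theta}z^\theta .
$$
*Then there is an $\mathcal F_t$-measurable $z'\in[cb^\Omega z^\theta,Cz^\theta]$ such that, with conditional probability at least $1-N^{-c'}$,*
$$
m(B_{t+1})\le z',\qquad x(B_{t+1})\ge b_0z',\qquad m(\Gamma(B_t))\le Cz^\theta .
$$

*Proof.* A neuron outside $D_t$ has active inputs only in $B_t$. Such neurons reach the threshold independently, with a probability $\phi(w)$ that depends only on their weight $w$. Counting the cases with exactly $\Omega$ excitatory inputs and no others gives
$$
\phi(w)\ge e^{-wm(B_t)}\,\frac{(w\,x(B_t))^\Omega}{\Omega!}.\tag{C1}
$$
Moreover, $e^{wm(B_t)}\phi(w)$ is a sum of nonempty products of factors $e^{wW_u/N}-1$. It is thus a power series with nonnegative coefficients and no constant term. Hence
$$
\phi(w)\le\frac w{w'}\,e^{(w'-w)z}\phi(w')\qquad(w\le w').\tag{C2}
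$$

Let $L=\lceil b^{-\Omega/\theta}\rceil=N^{o(1)}$ and $V_k=\{v:k\le W_vz<k+1\}$. For $1\le k\le L$ and small $z_*$, each population has of order $Nz^\beta k^{-\beta-1}\ge N^{c'}$ neurons in $V_k$. Using (A1) for $V_0$, we get
$$
m(V_k\cap E)\ge cz^\theta k^{-\beta},\qquad \frac1N\sum_{v\in V_{k-1}}W_v\,\frac{W_vz}k\le Cz^\theta k^{-\beta}.\tag{C3}
$$
If $c_0$ is small, $D_t$ contains at most half the mass of each of these sets $V_k\cap E$. Define
$$
Z=\frac1N\sum_{k=1}^L\ \sum_{v\in (V_k\cap E)\setminus D_t}W_v\phi(W_v).
$$
Applying (C1) on $V_1$ and using (A1) gives $cb^\Omega z^\theta\le Z\le Cz^\theta$.

For $v\in V_{k-1}$, (C2) gives $\phi(W_v)\le e^2(W_vz/k)\min_{v'\in V_k}\phi(W_{v'})$. With (C3), this yields
$$
\frac1N\sum_{W_v<L/z}W_v\phi(W_v)\le CZ,
$$
where the sum includes both populations. The neurons of weight at least $L/z$ have total mass at most $C(z/L)^\theta\le CZ$. Also $m(D_t)+F\le CZ$.

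Neurons $v\notin D_t$ join $B_{t+1}$ independently, with probabilities $q_a\phi(W_v)+q_aF/(1-F)$. Each neuron of weight below $(L+1)/z$ has mass at most $N^{-c'}Z$. Chebyshev's inequality therefore gives $m(B_{t+1})\le C_1Z$ and $x(B_{t+1})\ge q_eZ/2$, with the stated probability and a constant $C_1$. Take $z'=C_1Z$ and $b_0=q_e/(2C_1)$.

For $\Gamma(B_t)$, count all neurons of weight at least $1/z$ by (A1). Apply (A2) and Chebyshev's inequality to the rest. ∎

**Lemma 4.** *Let $z=N^{-\xi+o(1)}$ with $0<\xi<\zeta$. Suppose that whp*
$$
m(B_t)\le z,\quad x(B_t)\ge N^{-o(1)}z,\quad m(D_t)+F\le N^{-c'}z^\theta,\quad m(D_t^+)\le N^{-c'}z^{\theta^2}.
$$
*Then $T\le t+O(\log\log N)$ whp.*

*Proof.* We have $D^+_{t+1}=D_t^+\cup B_{t+1}\cup\Gamma(B_t)$. One application of Lemma 3 gives $z_1=z^\theta N^{o(1)}$. The hypotheses of that lemma then hold at time $t+1$ with $z_1$ and $b_0$, even with $D^+$ in place of $D$.

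Suppose they hold in this stronger form with $z_k\le z_*$. After the next step,
$$
m(D^+)+F\le Cz_k^\theta\le Cz_{k+1}.
$$
Decrease $z_*$ if necessary. Then the right side is at most $c_0b_0^{\Omega\beta/\theta}z_{k+1}^\theta$ whenever $z_{k+1}\le z_*$, and also $z_{k+1}\ge z_k^{(1+\theta)/2}$.

So $z_k>z_*$ after $O(\log\log N)$ steps, with total failure probability $o(1)$. The active excitatory mass is then at least $b_0z_*$. Any $\rho N$ neurons have mass at most $C\rho^{1-\lambda}$, so the network has ignited if $\rho$ is small. ∎

*Proof of Theorem 1(a).* At time $1$, the set $D_1^+=B_1$ consists of the neurons with noise marks. Whp $m(B_1)\le F\log N$ and $x(B_1)\ge cF$. Apply Lemma 4 with $\xi=s$. ∎

## Appendix D: Construction of optimal nuclei

**Lemma 5.** *Let $s>\lambda$ and let $\eta>0$ be small. Let $X_0$ be independent of $G$ and contain neurons independently, each with probability at most $F$. Whp over $(G,X_0)$, uniformly in the law of $X_0$, ignition within $\log N$ steps has probability at least $N^{-\tau-C\eta}$.*

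*Proof.* **Step 1: the nuclei.** Let $H_1,\dots,H_{\Omega-1}$ be the heaviest excitatory neurons, called the *hubs*. Call the lighter half of $E$ *light*. Let class $[y]$ consist of the excitatory neurons with weights in $[N^y,2N^y)$.

A *nucleus* is a labelled subgraph on distinct neurons. It contains the hubs, all links $H_l\to H_k$ with $l<k$, and one of the following structures.

* **Type A$_j$** ($1\le j\le\Omega-1$). There are $j$ seeds of class $[1-\lambda-\eta]$, each linked to all hubs. In addition, $H_k$ has $(\Omega-k+1-j)_+$ private light seeds as inputs.
* **Type B** (for $\varepsilon<\kappa$). Each $H_k$ has $\Omega-k+1$ private light seeds as inputs.
* **Type C** (for $\varepsilon\ge\kappa$). This is type B with one seed of $H_1$ taken from class $[\delta+\eta]$ instead.
* **Type D** (for $\varepsilon\ge\kappa$). This is type B together with a *relay* of class $[1-\lambda-\eta]$. The relay receives links from all hubs and from one further light seed.

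The links between hubs are present whp. The expected numbers of choices for the other parts are:

| Part | Expected number |
|---|---|
| private light seed | $\asymp N^\lambda$ |
| shared seed | $N^{\lambda-\delta+O(\eta)}$ |
| special seed of type C | $N^{\lambda-\theta\delta+O(\eta)}$ |
| relay with its seed | $N^{1-\delta+O(\eta)}$ |

Each count is a sum of independent indicators with a polynomially large mean. For the last row, apply this first to the relays and then to their inputs. Coincidences between the chosen neurons are negligible. Thus the number $M$ of nuclei of a given type is at least $(1-o(1))\mathbb EM$ whp.

Choose the type that attains the minimum in (1), and let $d$ be its number of seeds. The table gives
$$
F^d\,\mathbb EM\ge N^{-\tau-C\eta}.\tag{D1}
$$

**Step 2: prescribed marks.** Put $t_*=\Omega$, except that $t_*=\Omega+1$ in type D. The *spark* is one designated shared seed in type A, the special seed in type C, and the relay in type D. Type B has no spark. Up to step $t_*+1$, prescribe exactly the following marks on the nucleus:

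* noise marks for all seeds at step $1$;
* an update for $H_k$ at step $k+1$, and for the relay at step $\Omega+1$;
* updates for all seeds other than the spark at step $t_*$;
* updates for the hubs and the spark at step $t_*+1$.

This prescription has probability at least $cF^d$.

Fix a tuple of neurons from the required classes, and call all other neurons *outsiders*. Define the *planted law* by conditioning on the tuple being a nucleus and on the prescribed marks. In type D, also erase the update marks at step $\Omega+1$ of all outsiders that reach the threshold at time $\Omega$. Steps 3 and 4 use this law, and their estimates are uniform in the tuple.

**Step 3: the nucleus works as prescribed.** Let $\mathcal N$ be the set of outsiders that lie in $X_0$ or receive a noise mark by step $t_*+1$. Let $P$ consist of $\mathcal N$ and the nucleus without its hubs. The set $P$ is independent of the links.

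Put $\omega=1-\lambda-\eta$ in types A and D, $\omega=1-s$ in type B, and $\omega=\delta+\eta$ in type C. For small $\eta$,
$$
\delta<\omega<1-\lambda,\qquad\omega\ge1-s .
$$
Whp $m(P)\le N^{\omega-1}\log N=o(N^{-\lambda})$. Since $\sum_vW_v^2\le CN^{2\lambda}$, union bounds show that whp:

(i) no member of the nucleus lies in $X_0$;

(ii) the only links from $P$ to the nucleus are the prescribed ones;

(iii) no outsider has two inputs in $P$.

In type D, consider the outsiders that have an input from $H_1$ and an input from a seed or from $\mathcal N$. By (A2), their expected number is at most $C(1+N^{1-s})N^{-\delta}=O(1)$. So whp:

(iv) there are at most $\log\log N$ such outsiders.

By (iii), no outsider reaches the threshold while at most $\Omega-2$ hubs are active. In type D, the erasure blocks those that reach it at time $\Omega$, and they are among the outsiders counted in (iv). Hence all outsiders active up to time $t_*$ belong to $\mathcal N$.

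By (ii), the nucleus receives no inhibition during this period. So $H_k$ is activated at step $k+1$, and the relay at step $\Omega+1$. Each update prescribed in the last two items of Step 2 finds at most $\Omega-1$ active inputs. Thus the active part of the nucleus at time $t_*$ consists of the hubs and the spark. At time $t=t_*+1$ the whole nucleus is inactive.

**Step 4: the first generation.** Put $\nu=\omega/\theta\in(1-\lambda,\lambda)$. Every member of $B_t$ is an outsider in $\Gamma(P)\cup\mathcal N$.

Let $w=N^\nu(\log N)^{2/\theta}$, and condition on $P$. By (A1), the expected number of outsiders in $\Gamma(P)$ heavier than $w$ is at most $CNm(P)w^{-\theta}=o(1)$. The expected mass of the lighter ones is at most $Cm(P)w^{1-\theta}\le N^{\nu-1+o(1)}$. Hence, for a suitable $z=N^{\nu-1+o(1)}$, the outsiders in $\Gamma(P)\cup\mathcal N$ have mass at most $z$ whp.

Let $\Sigma$ be the spark. In type B, let it instead be the set of light outsiders with a noise mark at step $t_*$. Whp $\Sigma$ is active at time $t_*$ and has total weight of order $N^\omega$.

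Put $w'=N^\nu/\log N$. Consider the excitatory outsiders not in $\mathcal N$ with weights in $[w',2w')$. Since $\nu>1-\lambda$, whp all of them receive links from all hubs. The number of them with an input in $\Sigma$ and an update at step $t$ is conditionally a sum of independent indicators. Its mean is of order $N^\omega w'^{-\theta}=(\log N)^\theta$. By (iii), these neurons have no active inhibitory input, so they join $B_t$. Whp there are at least $\Omega$ of them, and $x(B_t)\ge w'/N=N^{-o(1)}z$.

Since the nucleus is inactive, $X_t\setminus B_t\subset\mathcal N$. The mass bound above and (ii) give the first estimate below, and (A2) gives the second:
$$
m(D_t)+F\le CN^{\lambda-1}=CN^{-\theta\lambda},\qquad m(D_t^+)\le N^{-\theta^2\lambda+o(1)}\quad\text{whp}.
$$
As $\xi=1-\nu<\lambda$, the hypotheses of Lemma 4 hold. All planted links leave $A_{t-1}$, and later marks are unconditioned, so the lemma applies. The network ignites within $\log N$ steps whp.

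**Step 5: removing the planting.** Let $Y$ count the nuclei of the chosen type whose seeds all receive noise marks at step $1$. By (ii), their seeds that feed hubs must be planted seeds. By (ii)–(iv), there are at most $1+\log\log N$ choices of a relay with its seed. So $Y\le\log N$ whp under the planted law.

Call a run *good* if it ignites within $\log N$ steps, has $Y\le\log N$, and, in type D, has at most $\log\log N$ outsiders reaching the threshold at time $\Omega$. We have shown that the planted run is good whp. Therefore the expected number of nuclei for which it is good with probability below $1/2$, given $(G,X_0)$, is $o(\mathbb EM)$. Whp at least $\mathbb EM/2$ nuclei remain.

On good runs, the erasure increases probabilities by a factor of at most $C^{\log\log N}$. A good run obeys the prescriptions of at most $\log N$ nuclei. The true ignition probability is thus at least
$$
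\frac{cF^d\,\mathbb EM}{C^{\log\log N}\log N}.
$$
Equation (D1) completes the proof. ∎

*Proof of Theorem 1(b).* It remains to bound the probability from below. Let $0<\chi<\tau$ and $t\le N^\chi$. By (B2), whp all windows starting by time $N^\chi$ are calm. Then $T>t$, and either $t\le2\ell$ or there is a renewal time in $[t-2\ell,t-\ell]$.

The expected number of neurons with two inputs that lie in $X^0$ at some times in $[(t-2\ell)_+,t]$ is $O(\ell^2F^2N^{2\lambda})=o(1)$. If there are none, no neuron reaches the threshold between that renewal time, or time $0$, and time $t$. By condition 2 of calmness, the inhibitory neurons then also agree with $X^0$ at time $t$.

So, whp and uniformly in $t$, we have $T>t$ and $X_t=X_t^0$, and the conclusion of Lemma 5 holds for $(G,X_t^0)$. By Markov's inequality and the Markov property, whp over $G$,
$$
\sum_{t\le N^\chi/2}\mathbb P_G(t<T\le t+\log N)\ge\tfrac14N^{\chi-\tau-C\eta}.
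$$
The left side is at most $(\log N)\,\mathbb P_G(T\le N^\chi)$. Let $\eta\to0$. The case $\chi\ge\tau$ follows by monotonicity in $\chi$. ∎

*Proof of Theorem 1(c).* The lower bound on $T$ is (B2). For $J=0$ the dynamics is monotone in the initial state. Lemma 5 with $X_0=\varnothing$ therefore bounds the ignition probability from every state. Whp over $G$, this gives $\mathbb P_G(T>k\lceil\log N\rceil)\le(1-N^{-\tau-C\eta})^k$ for all $k$, which proves the upper bound. ∎

*Proof of the Corollary.* The final set is $S\cup U(S)$. The upper bound follows from Lemma 1, the tail bound for $|S|$, and Markov's inequality.

For the lower bound, take $s'>s$ and run the dynamics for $\log N$ steps at noise level $N^{-s'}$. The excitatory neurons with noise marks can be coupled to lie in $S$. All active excitatory neurons then lie in $S\cup U(S)$. Apply Lemma 5 and let $\eta\downarrow0$ and $s'\downarrow s$. ∎

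## Appendix E: Ignition after an attack

Now $\zeta=\lambda(1-h)$. Put $g=h+\Omega(2\zeta-1)$, which has the sign of $h_c-h$. Sums run over the surviving neurons. By (A1),
$$
\sum_vW_v^\Omega\le CN^{h+\Omega\zeta}\le CN^{\Omega\lambda}.\tag{E1}
$$

*Proof of Theorem 2(a).* Use the windows of Appendix B with $n=\lfloor N^{c'}\rfloor$ and $c'$ small. Consider nonempty sets of fewer than $n$ neurons in which every member has at least $\Omega$ inputs from the set. Their expected number is at most
$$
\sum_{k\ge1}\Big(\sum_v(CnW_vN^{\zeta-1})^\Omega\Big)^k\le\sum_{k\ge1}(Cn^\Omega N^g)^k=o(1).
$$
Whp $G$ contains no such set. On such networks, condition 1 of calmness reduces to $|U|<n$.

Put $y=n^7\max(F,N^{\zeta-1})$. The mass $m(S)$ is a sum of independent terms bounded by $CN^{\zeta-1}$, with mean at most $Cn^6F$. Chernoff's bound gives $m(S)\le y/2$ with probability at least $1-e^{-n}$.

On this event, $S$ and the first $n$ members of $U$ have total mass at most $y$. So $|U|\ge n$ requires $n$ clocks with at least $\Omega$ points in $[0,y]$. By (E1), the mean number of such clocks is at most
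$$
Cn^{7\Omega}\max(N^{-\Omega\varepsilon},N^g)=o(1).
$$
Hence $\mathbb P(|U|\ge n)\le2e^{-n}$. Take a union bound over $e^{\sqrt n}$ windows, and apply Lemma 2 and Markov's inequality. ∎

*Proof of Theorem 2(b).* Condition on noise marks at step $1$ for the $\Omega$ heaviest surviving excitatory neurons. This event is independent of $G$ and has probability at least $cF^\Omega$. It suffices to show that ignition within $\log N$ steps then follows whp.

Put $z_0=0$ and $z_t=N^{-\xi_t}$, where
$$
\xi_1=\min(1-\zeta,s),\qquad\xi_{t+1}=\theta\zeta+\Omega(\xi_t-\zeta).
$$
Stop at the first $t$ with $\xi_t<\zeta$. For $\zeta\le\xi_t\le1-\zeta$ we have $\theta\zeta\le\xi_{t+1}\le\xi_t-g$. The recursion therefore stops after boundedly many steps, at a positive value.

We claim that $m(A_t)/z_t$ and $z_t/x(B_t)$ are bounded in probability, up to and including the stopping step. For $t=1$, the first bound follows from Markov's inequality. The second follows from the $\Omega$ chosen neurons if $F\le N^{\zeta-1}$, and from the light neurons with noise marks otherwise.

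Assume the claim up to time $t$. The clocks and (A2) give
$$
m(D_t^+)=O_{\mathbb P}(z_t+z_{t-1}^\theta).\tag{E2}
$$
Suppose that $\xi_t\ge\zeta$. A neuron joins $B_{t+1}$ only through noise or through $\Omega$ inputs in $A_t$. Since $N^{-1}\sum_vW_v(W_vz_t)^\Omega\le Cz_{t+1}$, the clocks give $m(A_{t+1})=O_{\mathbb P}(z_{t+1})$.

Next consider the $\lfloor N^h\rfloor$ heaviest surviving excitatory neurons. They have weights of order $N^\zeta$ and total mass of order $N^{-\theta\zeta}$. By (E2), whp at least half of them lie outside $D_t$. Since $N^\zeta z_t\le1$, (C1) shows that these join $B_{t+1}$ independently, with probabilities at least of order $(N^\zeta z_t)^\Omega$. The mean number joining is at least of order $N^h(N^\zeta z_t)^\Omega\ge N^g\to\infty$. Thus $x(B_{t+1})$ is at least of order $z_{t+1}$, which proves the claim.

At the stopping step, (E2) gives $m(D_t^+)+F\le N^{-c'}z_t^\theta$ whp. Lemma 4 with $z=z_t\log N$ completes the proof. ∎
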